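# Projections of Real Polynomial Systems Need Few Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that eliminate a block of existential quantifiers over the reals usually return a disjunction of conjunctions of polynomial constraints. They obtain it by listing sign conditions, whose number can be exponential in the number $t$ of parameters. We ask how many conjunctions are really needed.

Consider a system of equations and strict inequalities whose equations have $\delta$ complex solutions for generic parameters. We prove that $(2t+1)\delta$ conjunctions describe its projection outside a hypersurface. This is optimal up to a constant factor, over a range of $\delta$ exponential in $t$. For an arbitrary system of degree $D$ with $n$ quantified variables and $m$ strict inequalities, $((m+2)D)^{O(n)}$ conjunctions describe the projection exactly, whatever $t$ is. The existence of a real root of a monic polynomial of degree $d$ takes at most $d(d+1)^2$ conjunctions, while its negation takes exponentially many. These upper bounds do not control degrees. For systems of equations, we also give a probabilistic algorithm that computes a description valid outside a hypersurface, encoded by straight-line programs. Its cost is linear in the input length and quasi-polynomial in $(2D)^n$.

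## 1 Introduction

**Problem statement.** Let $f=(f_1,\dots,f_s)$ and $g=(g_1,\dots,g_m)$ be sequences in $\mathbb Q[x,y]$, with variables $x=(x_1,\dots,x_n)$ and parameters $y=(y_1,\dots,y_t)$. We study the projection
$$\mathcal P=\{y\in\mathbb R^t \mid \exists x\in\mathbb R^n,\ f(x,y)=0,\ g_1(x,y)>0,\dots,g_m(x,y)>0\}.$$
An *exact description* of $\mathcal P$ is a disjunction of conjunctions of polynomial sign constraints that defines $\mathcal P$. A *generic description* only has to agree with $\mathcal P$ outside the zero set of a non-zero polynomial, called its *exceptional polynomial*.

The atoms of a generic description can be taken of the form $h>0$, with $h\neq0$. After multiplying them by the square of the exceptional polynomial, the formula defines a dense subset of the interior of $\mathcal P$. It then solves the variant of quantifier elimination studied by Le and Safey El Din [14].

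Their algorithm reduces the input to zero-dimensional systems over $\mathbb Q(y)$ and forms the Hermite matrix of each one. It samples the parameter space and writes one conjunction for each sign condition on the minors that gives a non-zero signature. The sampling dominates their timings on generic systems, and a matrix of size $\delta$ may produce $2^{\Omega(\delta)}$ conjunctions. We ask whether a number of conjunctions *polynomial in the size of the Hermite matrices* is always enough.

**Example 1.** For $f=\prod_{i=1}^k(x^2-y_i)$, the Hermite matrix has size $2k$, and $y_1>0\vee\dots\vee y_k>0$ is a generic description. Yet every family of polynomials whose signs determine $\mathcal P$ generically takes at least $2^k-1$ sign vectors on $\mathcal P$ (see Section 6). Here the short formula comes from the factorization of $f$. In general no such factorization is available.

**Prior works.** Cylindrical algebraic decomposition [10] may produce doubly exponentially many conjunctions. The algorithms of [18, 6] lower this to $((s+m)D)^{O(nt)}$ for inputs of degree $D$. The methods based on parametric Hermite matrices [15, 14, 12] give explicit exponents, which still grow with $t$. Local quantifier elimination [5] removes the dependence on $t$ from the exponent under a locality assumption, but its output is not in disjunctive normal form.

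Minimal descriptions are also studied without regard to degrees. By the theorem of Bröcker and Scheiderer, a conjunction of strict inequalities on $\mathbb R^t$ can be shortened to $t$ atoms [8, 19]. Bröcker also bounded the number of conjunctions by a function of $t$ alone [8, 2]. Any such function is at least exponential, as Theorem 4 below illustrates. For projections, the known bounds are thus exponential in $t$ or in $\delta$.

The closest works that we know go in the reverse direction. Andradas and Gamboa [3] show that every semi-algebraic set is generically the image of a finite map, and Scheiderer [20] bounds the degree of this map in terms of the set.

**Main results.** Our first result answers the question above.

**Theorem 1.** *Assume that $f$ has a finite number $\delta\ge1$ of solutions over the algebraic closure of $\mathbb Q(y)$. Then $\mathcal P$ has a generic description over $\mathbb Q$ with at most $(2t+1)\delta$ conjunctions, each made of $m+\lfloor\log_2\delta\rfloor+1$ strict inequalities.*

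For the inputs of [14], the number of conjunctions can therefore be brought down to $2t+1$ times the total size of the Hermite matrices. The next result needs no regularity assumption, and its bound does not grow with $t$.

**Theorem 2.** *Let $f$ and $g$ have degree at most $D\ge2$ in $x$. Put $\delta=((m+2)D)^n$ and $\tau=\min(t,2\delta)$. Then $\mathcal P$ has an exact description over $\mathbb Q$ with at most*
$$(\tau+1)(\tau+7)\,\delta=O(\delta^3)$$
*conjunctions, each made of one equation and $m+\lfloor\log_2\delta\rfloor+2$ strict inequalities.*

*The set of monic polynomials of degree $d$ that have a real root has an exact description with at most $d(d+1)^2$ conjunctions.*

Both proofs use resolution of singularities and give no bound on the degrees of the atoms. A different construction controls the degrees and the cost, with quasi-polynomially many conjunctions. It uses no sample points.

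**Theorem 3.**

1. *Given $d\ge2$, one can compute in time $2^{O(\log^4d)}$ an exact description $\Theta_d$ of the set of monic polynomials of degree $d$ that change sign on $\mathbb R$. Its atoms are strict inequalities of degree $2^{O(\log^2 d)}$, given by straight-line programs.*
2. *Let $m=0$, let $f$ have degree at most $D\geq 2$ in $x$, and put $\delta=(2D)^n$. Assume that $f$ is given by a straight-line program of length $\mathcal L\ge s+t$. There is a probabilistic algorithm which, in case of success, returns a generic description of $\mathcal P$ within $\mathcal L\cdot2^{O(\log^4\delta)}$ operations. The output has $2^{O(\log^4\delta)}$ atoms, given by straight-line programs, of degree at most $2^{O(\log^2\delta)}\deg_y f$.*

This improves on a count of the form $\delta^{O(t)}$ when $t$ is large compared with $\log^3\delta$. The result is asymptotic, and expanding the atoms into monomials would again cost an exponential in $t$. We do not know whether the number of conjunctions and the degrees can both be polynomial in $\delta$.

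Finally, the product $t\delta$ in Theorem 1 and the order of the exponent in Theorem 2 cannot be improved. The existential quantifier is also essential.

**Theorem 4.**

1. *Let $t=4r$ and $\delta=2k$, with $k,r\geq1$ and $k^3r^2\le2^r$. Some system as in Theorem 1, with $m=2r$, needs at least $t\delta/16$ conjunctions in every generic description.*
2. *Let $D=8^r$ with $r\ge2$. Some system of $n$ equations of degree $D$, with $n$ variables and $2rn$ parameters, needs at least $(D^{1/3}/2)^n$ conjunctions in every generic description.*
3. *Every exact description of the monic polynomials of degree $4k$ with no real root has at least $(3/2)^k$ conjunctions.*

**Structure of the paper.** Section 2 collects facts on orderings, valuations and deformations. Section 3 proves Theorems 1 and 2. Section 4 describes the algorithm and proves its correctness, and Section 5 analyzes its cost. The lower bounds are in Section 6.

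## 2 Preliminaries

**Orderings.** We write $X_K$ for the set of orderings of a field $K$, and $R_\alpha$ for the real closure at $\alpha\in X_K$. Varieties and irreducibility are understood over $\mathbb Q$.

Let $Z$ be an irreducible variety with function field $K$. We use the following *transfer principle*, a standard consequence of the Tarski–Seidenberg theorem [7, Chapters 5 and 7]. Two first-order conditions with rational coefficients agree at the generic point of $Z$ in every $R_\alpha$ if and only if they agree on $Z(\mathbb R)$ outside a proper subvariety.

**Valuations.** Let $v$ be a discrete valuation on $K$, with uniformizer $\varpi$ and residue field $k$ of characteristic zero. For $\beta\in X_k$ and $\epsilon=\pm1$, there is an ordering $(\beta,\epsilon)$ of $K$ in which $u\varpi^a$ has sign $\operatorname{sign}_\beta(\bar u)\,\epsilon^a$ for every unit $u$. By the Baer–Krull theorem [7, Section 10.1], these are all the orderings for which the valuation ring is convex.

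A *pair* $(L,g)$ over $K$ consists of a finite field extension $L/K$ and a tuple $g$ of non-zero elements of $L$. Its *degree* is $[L:K]$ and its *length* is that of $g$. It *realizes* a sign vector $\tau$ over $\alpha\in X_K$ if some extension of $\alpha$ to $L$ gives $g$ the signs $\tau$.

**Lemma 2.** *Let $(L,g)$ be a pair of length $m$ over $K$. There are finitely many pairs over $k$, called its children, each equipped with bits $b'_j\in\{0,1\}$, such that:*

* *the degrees of the children add up to at most $[L:K]$;*
* *each child has length $m$, or has length $m+1$ and degree at most $[L:K]/2$;*
* *for all $\beta,\epsilon,\tau$, the pair $(L,g)$ realizes $\tau$ over $(\beta,\epsilon)$ if and only if some child realizes $(\tau_j\epsilon^{b'_j})_j$ over $\beta$, where $\tau_{m+1}=1$.*

*Proof.* Consider an extension of $v$ to $L$, with residue field $l$ and uniformizer $z$. Write $\varpi=uz^r$ and $g_j=u_jz^{n_j}$ with units $u,u_j$. An ordering $(\beta',\epsilon')$ of $L$ extends $(\beta,\epsilon)$ exactly when $\beta'$ extends $\beta$ and $\epsilon=\operatorname{sign}_{\beta'}(\bar u)\,\epsilon'^{\,r}$. Every extension of $(\beta,\epsilon)$ arises in this way, because the convex hull of the ring of $v$ is a valuation ring of $L$ lying over it.

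If $r$ is odd, then $\epsilon'=\epsilon\operatorname{sign}_{\beta'}(\bar u)$. We create one child $(l,(\bar u_j\bar u^{n_j})_j)$, with $b'_j=n_j \bmod 2$.

If $r$ is even, we create one child for each $\epsilon'=\pm1$. Its first $m$ entries are $\epsilon'^{\,n_j}\bar u_j$, with bit $0$. Its last entry is $\bar u$, with bit $1$.

This gives the third property. The other two follow from the inequality $\sum r\,[l:k]\le[L:K]$, where the sum runs over the extensions of $v$. ∎

**Deformation.** We use a variant of the classical deformations of the critical point method [18, 6]. Let $f,g,D,\delta$ be as in Theorem 2, and put $f_0=\sum f_i^2$. Then $\mathcal P$ is the projection of $\{f_0\le0,\ g>0\}$. Only this formulation is used below, so $f_0$ may be any polynomial of degree at most $2D$ in $x$. With three new parameters $\omega,\varepsilon,\eta$, put
$$P_0=\varepsilon(\omega-\|x\|^2)-f_0,\qquad P_j=\omega g_j-1,\qquad H=\prod_{j=0}^mP_j+\eta\sum_{i=1}^nx_i^{(m+2)D+1}.$$
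The leading monomial of $\partial H/\partial x_i$ is $x_i^{(m+2)D}$. Hence the quotient $\mathcal A$ by these $n$ derivatives is free of rank $\delta$ over $\mathbb Q[y,\omega,\varepsilon,\eta^{\pm1}]$.

A property holds *eventually* if it holds for all large $\omega$, then all small enough $\varepsilon>0$, then all small enough $\eta>0$. A polynomial in $(\omega,\varepsilon,\eta)$ eventually has the sign of its *dominant coefficient*. This coefficient is selected by lowest degree in $\eta$, then lowest degree in $\varepsilon$, then highest degree in $\omega$.

**Lemma 3.** *Fix $y\in\mathbb R^t$ and let $O=\{x\mid P_0>0,\dots,P_m>0\}$. If $y\notin\mathcal P$, then $O$ is eventually empty. If $y\in\mathcal P$, then $H$ eventually has a critical point of odd multiplicity in $O$.*

*Proof.* If $y\notin\mathcal P$, then $f_0>0$ on the compact set $\{\|x\|^2\le\omega,\ \omega g_j\ge1 \text{ for all } j\}$. For small $\varepsilon$ we get $P_0<0$ there. When $f_0$ is a sum of squares, this compact set contains $O$, so $O$ is empty.

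If $y\in\mathcal P$, a solution of the system lies in $O$ for large $\omega$. The product $\prod P_j$ is positive on the bounded open set $O$ and vanishes on its boundary. So $H$ has a local maximum in $O$ for small $\eta$. At this isolated critical point the gradient has local degree $(-1)^n$. This degree is the signature of a non-degenerate quadratic form on the local algebra [11], so the multiplicity is odd. ∎

The proof uses $f_0\ge0$ only to ensure that $O$ lies in the ball $\|x\|^2<\omega$. For an arbitrary $f_0$, we therefore work with the set
$$\mathcal P'=\{y\mid H \text{ eventually has a real critical point in } O\}.$$
By Lemma 3, $\mathcal P'=\mathcal P$ when $f_0=\sum f_i^2$, and the lemma will be applied only in that case.

## 3 Describing a finite projection

Let $K$ be a finitely generated extension of $\mathbb Q$ of transcendence degree $t$. Let $L$ be a commutative $K$-algebra of dimension $\delta\geq 1$, and let $g\in L^m$. Denote by $S$ the set of $\alpha\in X_K$ for which some $K$-homomorphism $L\to R_\alpha$ makes all the $g_j$ positive. Put $w=m+\lfloor\log_2\delta\rfloor$.

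**Proposition 4.** *The set $S$ is a union of at most $(2t+1)\delta$ sets of the form $\{h_0>0,\dots,h_w>0\}$, with $h_j\in K$.*

We first show that, on a normal crossing model, $\delta$ conjunctions of monomial inequalities suffice locally. We then split the model into $2t+1$ families of cells and glue the local formulas within each family. Normal crossing models are used for separation problems in [1], gluing by large powers appears in [4], and the use of several disjoint families follows an idea from dimension theory [17].

### 3.1 Local structure

We may assume that $X_K\ne\emptyset$. After removing nilpotents and the factors where some $g_j$ vanishes, $(L,g)$ is a product of pairs of total degree at most $\delta$.

By quantifier elimination, $S$ is defined by sign conditions on finitely many elements of $K^*$. By resolution of singularities [13], $K$ has a smooth projective model $Y$ on which their zeros and poles lie in a simple normal crossing divisor $E=\bigcup_{i\in\mathcal D}E_i$. Blowing up the strata of $E$ in order of increasing dimension replaces its dual complex by the barycentric subdivision. We may thus assume that every non-empty intersection of the $E_i$ is irreducible.

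The same sign conditions define a union $\mathcal S$ of connected components of $\Omega=Y(\mathbb R)\setminus E$. By transfer, it suffices to describe $\mathcal S$.

Call an element of $K$ *regular* if it is defined at every point of $Y(\mathbb R)$. In projective coordinates $X_j$, a form of degree $2a$ divided by $(\sum X_j^2)^a$ is regular. By the Stone–Weierstrass theorem, regular functions are dense among the continuous functions on $Y(\mathbb R)$. For each $i$, choose finitely many regular functions that generate the ideal of $E_i$ at all real points, and let $s_i$ be the sum of their squares.

Every real point $p$ is the centre of a *box* $B$. This is a neighbourhood that meets only the $E_i$ passing through $p$. For each of these, one of the chosen generators, $z_i$, is an equation of $E_i$ on $B$, and the $z_i$ are part of a coordinate system identifying $B$ with an open cube. We have $z_i^2\le s_i$ everywhere. After shrinking $B$, we also have $s_i\le Cz_i^2$ on $B$ for a constant $C$.

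A *flag* is a sequence $\phi=(i_1,\dots,i_k)$ of distinct indices, possibly empty, such that $E_\phi=\bigcap_aE_{i_a}$ is non-empty. Its prefix of length $a$ is denoted by $\phi_a$. If $B$ is centred on $E_\phi$, a *sector* of $(B,\phi)$ is a subset of $B\cap\Omega$ obtained by fixing the signs of the $z_i$ with $i\notin\phi$.

**Lemma 5.** *There are bits $b(\phi,e,j)$, indexed by non-empty flags $\phi$, labels $1\le e\le\delta$ and $1\le j\le w$, with the following property. For every flag $\phi=(i_1,\dots,i_k)$, every box $B$ centred on $E_\phi$ and every sector of $(B,\phi)$, there are a set $A$ of labels and signs $\sigma_{e,j}$ such that $\mathcal S$ is defined on this sector by*
$$\bigvee_{e\in A}\ \bigwedge_{j=1}^w\ \Big(\sigma_{e,j}\prod_{a=1}^kz_{i_a}^{\,b(\phi_a,e,j)}>0\Big).\tag{1}$$

The exponent of $z_{i_a}$ depends only on the prefix $\phi_a$. This is what will allow us to glue.

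*Proof.* Let $K_\phi$ be the function field of $E_\phi$, so that $K_\emptyset=K$. The divisor $E_{\phi_a}\subset E_{\phi_{a-1}}$ defines a discrete valuation on $K_{\phi_{a-1}}$ with residue field $K_{\phi_a}$. Fix a uniformizer for it, and lift it to a unit $\varpi_{\phi_a}\in K^*$ of the local ring of $Y$ along $E_{\phi_{a-1}}$.

Starting from the factors of $(L,g)$, Lemma 2 attaches to every flag $\phi$ a list of pairs over $K_\phi$. Their lengths are at most $w$, since each increase in length at least halves the degree. Give the initial pairs disjoint sets of labels, with sizes equal to their degrees. Likewise, give the children of a pair disjoint subsets of its labels. Let $b'(\phi,e,j)$ be the $j$-th bit of the pair at $\phi$ that holds $e$, or $0$ if there is no such pair or entry.

Fix a sector. The real points of $E_\phi\cap B$ with the prescribed signs form a manifold of dimension $\dim E_\phi$. So one of them, $p'$, lies on no proper subvariety of $E_\phi$. Evaluation at $p'$ gives an ordering $\beta$ of $K_\phi$. Lifting $\beta$ through the $k$ valuations gives $2^k$ orderings $\alpha$ of $K$, one for each choice of signs of $z_{i_1},\dots,z_{i_k}$.

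Each function defining $S$ is a monomial in the $z_{i_a}$ times a unit at $p'$. Hence $\alpha\in S$ if and only if the corresponding orthant of the sector lies in $\mathcal S$.

For each pair $(l,\gamma)$ at $\phi$, the ordering $\beta$ has at most $[l:K_\phi]$ extensions to $l$. Assign them to distinct labels of this pair, and let $A$ be the set of all labels used. For $e\in A$, let $\sigma'_{e,j}$ be the sign of $\gamma_j$ in the extension assigned to $e$, or $1$ if $\gamma$ has no $j$-th entry. Applying Lemma 2 $k$ times, we find that $\alpha\in S$ if and only if, for some $e\in A$,
$$\sigma'_{e,j}\prod_a\varpi_{\phi_a}^{\,b'(\phi_a,e,j)}>_\alpha0\qquad\text{for all } j.$$

It remains to pass from the $\varpi_{\phi_a}$ to the $z_{i_a}$. For $h\in K^*$, put $h^{(0)}=h$. Let $n_a(h)$ be the order of $h^{(a-1)}$ along $E_{\phi_a}$, and let $h^{(a)}$ be the restriction of $h^{(a-1)}z_{i_a}^{-n_a(h)}$ to $E_{\phi_a}$. Then
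$$\operatorname{sign}_\alpha h=\operatorname{sign}_\beta h^{(k)}\prod_a(\operatorname{sign}_\alpha z_{i_a})^{n_a(h)}.$$
Two choices of local equations differ by units at the generic point of $E_{\phi_a}$, so $n_a(h)$ depends only on $h$ and $\phi_a$. Moreover, $n_a(\varpi_{\phi_{a'}})=0$ for $a<a'$. Thus (1) holds, for suitable signs, with
$$b(\phi_a,e,j)=\sum_{a'\le a}b'(\phi_{a'},e,j)\,n_a(\varpi_{\phi_{a'}})\bmod2.\qquad ∎$$

### 3.2 A covering by $2t+1$ families of cells

The compact manifold $Y(\mathbb R)$ has covering dimension $t$. It therefore has a finite open cover $(U_\mu)_{\mu\in\mathcal C}$ such that each $\overline{U_\mu}$ lies in a box $B_\mu$ and no point lies in more than $t+1$ of the $U_\mu$. Choose compact sets $C_\mu\subset U_\mu$ that still cover $Y(\mathbb R)$.

For $i\in\mathcal D$, choose an open neighbourhood $U_i$ of $E_i(\mathbb R)$ that meets $U_\mu$ only when $E_i$ contains the centre of $B_\mu$. Put $\mathcal I=\mathcal D\sqcup\mathcal C$ and $M=2t+1$. An index $i\in\mathcal I$ is *active* at the points of $U_i$. At most $M$ indices are active at any point.

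For each *colour* $c\in\{1,\dots,M\}$ and each $i\in\mathcal I$, put $\kappa_{c,i}=2^{3M\cdot2^{r(c,i)}}$, where the $r(c,i)$ are distinct non-negative integers. Next, choose regular functions $q_i$ such that $\ell_i=-\ln q_i$ is positive on $\Omega$ and
$$\kappa_{c,i}\,\ell_i\le1/8\quad\text{outside }U_i,\text{ for all }c.$$
For $i\in\mathcal D$, we take $q_i=Ns_i/(1+Ns_i)$ with $N$ large. For $\mu\in\mathcal C$, we take $q_\mu$ with values in $(0,1)$ and with $\ell_\mu\ge1$ on $C_\mu$, which is possible by density.

Once a colour $c$ is fixed, we write $\lambda_i=\kappa_{c,i}\ell_i$. Note that $\exp\lambda_i$ belongs to $K$.

A *word* is a sequence $\nu=(i_1,\dots,i_k,i_{k+1})$, where $\phi=(i_1,\dots,i_k)$ is a flag, $i_{k+1}=\mu\in\mathcal C$, and $B_\mu$ is centred on $E_\phi$. For $\rho\in\{2,8\}$, define the cell $T_\nu(\rho)\subset\Omega$ by
$$\lambda_\mu\ge\rho/8,\qquad \lambda_{i_a}\ge\rho\lambda_i\quad\text{for }1\le a\le k+1,\ i\notin\{i_1,\dots,i_a\}.$$

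**Lemma 6.** *Every point of $\Omega$ lies in $T_\nu(8)$ for some colour and some word $\nu$.*

*Proof.* We claim that, for some colour, any two active values $\lambda_i$ differ by a factor of at least $8$. Otherwise, choose an offending pair of active indices for each colour. These are $M$ edges on at most $M$ vertices, so they contain a cycle, possibly of length two. Add the quantities $\log_2(\lambda_i/\lambda_{i'})$ along this cycle. The sum has absolute value less than $3M$. But the $\ell_i$ cancel, leaving $3M$ times a signed sum of distinct powers of two. This is a contradiction.

Use such a colour. Let $\mu\in\mathcal C$ maximize $\lambda_\mu$, so that $\lambda_\mu\ge1$. List the $i\in\mathcal D$ with $\lambda_i>\lambda_\mu$ in decreasing order of $\lambda_i$, and append $\mu$. All these indices are active, so they form a word. The required inequalities hold for active $i$ by the claim, and for the others because $\lambda_i\le1/8$. ∎

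The cell $T_\nu(2)$ lies in $U_\mu$. On it, $\lambda_i\le\lambda_\mu/2$ is bounded for every $i\in\mathcal D\setminus\phi$, so its closure avoids these $E_i$. We call *pieces* the intersections of $T_\nu(2)$ with the sectors of $(B_\mu,\phi)$. The pieces of a cell have pairwise disjoint closures in $Y(\mathbb R)$.

### 3.3 Gluing

**Lemma 7.** *Fix a colour, a bit $b(\phi)$ for every non-empty flag, and a sign $\sigma$ for every piece. There is an $h\in K$, defined on $\Omega$, that has the sign of $\sigma\prod_az_{i_a}^{b(\phi_a)}$ on every piece of every cell $T_\nu(2)$.*

*Proof.* For a prefix $u$ of a word, put $M_u=\prod_aq_{i_a}^{b(\phi_a)/2}$, where the product runs over the letters of $u$ in $\mathcal D$. Put $\Lambda_u=\max_{i\notin u}\lambda_i$, an empty maximum being $0$. By descending induction on $u$, we construct $h_u\in K$, defined on $\Omega$, such that for some constant $C$:

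* (a) $|h_u|\le CM_u$ on $\Omega$;
* (b) on each $T_\nu(2)$ with $\nu$ extending $u$, the function $h_u$ has the required sign and $|h_u|\ge M_u\exp(-C(1+\Lambda_u))$.

The empty prefix then gives $h$.

If $u$ is a word, multiply $\prod_az_{i_a}^{b(\phi_a)}$ by a regular function that is within $1/2$ of $\sigma$ on each of its pieces. The comparisons between $z_i^2$, $s_i$ and $q_i$ give (a) and (b).

Otherwise, summing over the letters $i$ for which $ui$ is a prefix, put
$$h_u=\sum_i\theta_i^{\,N}h_{ui},\qquad \theta_i=\frac{\exp\lambda_i}{\sum_{i'\notin u}\exp\lambda_{i'}}.$$
Property (a) holds because $\theta_i\le1$ and $M_{ui}\le M_u$.

Let $\nu$ extend $ui$. On $T_\nu(2)$ we have
$$\Lambda_u=\lambda_i\ge1/4,\qquad \Lambda_{ui}\le\lambda_i/2,\qquad M_{ui}\ge M_u\exp(-\lambda_i).$$
By induction, $|h_{ui}|\ge M_u\exp(-C'\lambda_i)$ there, with $C'$ independent of $N$. The other terms satisfy
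$$\sum_{i'\ne i}(\theta_{i'}/\theta_i)^N|h_{ui'}|\le C\,|\mathcal I|\,M_u\exp(-N\lambda_i/2).$$
Since $\lambda_i\ge1/4$, this is at most $|h_{ui}|/2$ for $N$ large, uniformly on the cell. Finally, $\theta_i\ge1/|\mathcal I|$ on the cell, which proves (b). ∎

*Proof of Proposition 4.* For each sector, fix $A$ and the signs $\sigma_{e,j}$ of Lemma 5, with $\sigma_{e,j}=1$ for $e\notin A$. We build one conjunction for each colour $c$ and label $e$. Call a piece *good* if $e\in A$.

For $1\le j\le w$, Lemma 7 gives a function $h_j$ that has, on every piece, the sign of the $(e,j)$ term of (1).

To define $h_0$, attach the following positive functions to each word $\nu$:

* $\exp(4\lambda_i-\lambda_{i_a})$, for all $a,i$ in the definition of $T_\nu$;
* $2\exp(-\lambda_\mu)$;
* a positive regular function that is at most $3/4$ on the good pieces of $T_\nu(2)$ and at least $1$ on its other pieces.

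They are all at most $3/4$ at a point of $T_\nu(8)$ lying in a good piece. Conversely, a point where they are all less than $1$ lies in a good piece of $T_\nu(2)$. Let $\Psi_\nu$ be the sum of their $N$-th powers, and put
$$h_0=\sum_\nu(\Psi_\nu^{-1}-1).$$
A point of $\Omega$ where $h_0>0$ lies in a good piece. For $N$ large, $h_0>0$ on the intersection of each $T_\nu(8)$ with the good pieces of $T_\nu(2)$.

By (1), the conjunction $h_0>0,\dots,h_w>0$ defines a subset of $\mathcal S$ in $\Omega$. Conversely, a point of $\mathcal S$ lies in some $T_\nu(8)$ for some colour $c$, by Lemma 6, and it satisfies (1) for some label $e\in A$. It then satisfies the conjunction attached to $(c,e)$. ∎

### 3.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Proposition 4 to the reduced quotient of $\mathbb Q(y)[x]/\langle f\rangle$, which has dimension $\delta$. Multiply each $h_j$ by the square of its denominator, and use the transfer principle. ∎

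*Proof of Theorem 2.* We describe $\mathcal P'$ for an arbitrary $f_0$. Let $Z$ be an irreducible subvariety of dimension $j$ of the parameter space. Apply Proposition 4 to $\mathcal A$ over $\mathbb Q(Z)(\omega,\varepsilon,\eta)$, with the inequalities $P_0>0,\dots,P_m>0$. We obtain $(2j+7)\delta$ conjunctions of $m+\lfloor\log_2\delta\rfloor+2$ atoms, which we may take in $\mathbb Q[Z][\omega,\varepsilon,\eta]$.

Outside the zero set of an exceptional polynomial, this formula says that $H$ has a critical point in $O$. Replace each atom by its dominant coefficient. The result describes $\mathcal P'$ on $Z(\mathbb R)\setminus Z'$, where $Z'\subsetneq Z$ is the set on which the dominant coefficient of a non-zero atom or of the exceptional polynomial vanishes.

Now let $W$ be an algebraic set of dimension $j$, and let $Z_1,\dots,Z_r$ be its components of dimension $j$. Choose a polynomial $\chi_a$ that is non-zero on $Z_a$ and vanishes on $Z_a'$ and on all other components of $W$. Give the $r$ formulas the same shape, and replace the atoms $h^{(1)},\dots,h^{(r)}$ in each position by $\sum_a\chi_a^2h^{(a)}$. Add to each conjunction one equation defining $W(\mathbb R)$.

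At most one $\chi_a$ is non-zero at any point of $W$. So the new formula defines exactly $\mathcal P'\cap(W\setminus W')$, where $W'=W\cap\{\chi_1=\dots=\chi_r=0\}$ has smaller dimension. Descending from the whole parameter space, we use at most
$$\sum_{j=0}^t(2j+7)\delta=(t+1)(t+7)\delta$$
conjunctions.

Alternatively, take the coefficients of $f_0$ and $g$ as parameters, and substitute their values afterwards. The number of these coefficients is
$$\binom{n+2D}{n}+m\binom{n+D}{n}\le\tfrac32\big((2D)^n+mD^n\big)\le2\delta.$$
This gives the bound with $\tau$. Since $\mathcal P'=\mathcal P$ for $f_0=\sum f_i^2$, the first assertion follows.

For the general monic polynomial $F$ of degree $d$, no deformation is needed. The same descent with the algebra $\mathbb Q(Z)[T]/\langle F\rangle$ gives $\sum_{j=0}^d(2j+1)d=d(d+1)^2$ conjunctions. ∎

## 4 An algorithm without sample points

### 4.1 Description

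Let $F=T^d+a_{d-1}T^{d-1}+\dots+a_0$. It changes sign if and only if it has a real root of odd multiplicity. We detect such a root by the sign of an expression involving at most $\log_2d$ real radicals. We then remove the radicals by Fourier expansion.

A *test* consists of an integer $0\le r\le\log_2d$ and, for each $1\le i\le r$:

* a polynomial $u_i=\pm F^{(j)}$ with $1\le j\le d$;
* two indices $0\le p_i<p_i'\le d$;
* the midpoint $\lambda_i$ of one of the $4d^2$ equal subintervals of $(1-1/d,1)$.

Products over roots $\xi$ of $F$ are taken in $\mathbb C$, with multiplicities. Write $\prod_\xi(T-u_i(\xi))=\sum_pc_{i,p}(a)T^p$, and put
$$k_i=2(p_i'-p_i),\qquad \rho_i=\big((c_{i,p_i}/c_{i,p_i'})^2\big)^{1/k_i}.$$
With $N=80d^4$ and indeterminates $R=(R_1,\dots,R_r)$, define
$$\Pi(R)=\prod_\xi\Big(1-2\prod_{i=1}^r\frac{\lambda_i^N(u_i(\xi)+R_i)^N}{\lambda_i^N(u_i(\xi)+R_i)^N+(u_i(\xi)-R_i)^N}\Big).\tag{2}$$

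Let $G=\prod_i\mathbb Z/k_i$ and $J=|G|$. We compute modulo the relations $R_i^{k_i}=\rho_i^{k_i}$, in an algebra of dimension $J$. Let $\Delta(a)$ be the product of the $c_{i,p_i}c_{i,p'_i}$ and of the numerator of the norm, in this algebra, of the product of all denominators in (2). Where $\Delta\ne0$, Cramer's rule gives
$$\Pi=\sum_{b\in G}\pi_b(a)R^b,\qquad \pi_b\in\mathbb Q[a,1/\Delta],\quad 0\le b_i<k_i.$$

Put $\gamma_b=\pi_b\rho^b$. A Laurent monomial $\prod\gamma_b^{e_b}$ is a rational function of $a$ whenever $\sum e_bb=0$ in $G$. In particular, $\gamma_b^{2J}$ is rational.

Put $\epsilon=1/(50J^2)$. A *guess* is a sequence $b_1,\dots,b_l\in G$ with $0\le l\le\log_2J$, together with non-zero multiples $\theta_1,\dots,\theta_l$ of $\epsilon/(16J)$ in $[-3,3]$. Let $G_0$ be the set of sums $\sum e_jb_j$ with $e_j\in\{0,\pm1\}$. For each $b\in G_0$, fix one such representation and define the rational function
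$$\tilde\gamma_b=\gamma_b\prod_j(\theta_j/\gamma_{b_j})^{e_j}.$$

> **Algorithm 1: SignChange**
>
> **Input:** an integer $d\geq2$. **Output:** the formula $\Theta_d$.
>
> For every test and every guess, form the conjunction of $\Delta^2>0$ and:
>
> (C1) $\theta_j\pi_{b_j}>0$ and $(1+\epsilon)^{-1}<|\gamma_{b_j}/\theta_j|<1+\epsilon$, for $1\le j\le l$;
>
> (C2) $|\gamma_b|<3$ for $b\in G_0$, and $|\gamma_b|<1/(8J)$ for $b\notin G_0$;
>
> (C3) $\sum_{b\in G_0}\tilde\gamma_b<-1/4$.
>
> Raise the conditions on absolute values to the power $2J$, and clear denominators by squares.
>
> Return the disjunction of these conjunctions.

### 4.2 Correctness of Algorithm 1

**Lemma 8.** *If $F$ changes sign, some test satisfies $\Delta(a)\ne0$, $\Pi(\rho)\le-1/2$, and $|\gamma_b|\le2$ for all $b\in G$.*

*Proof.* Given real roots $\xi<\xi'$, some derivative of $F$ has strictly opposite signs at them. This is a form of Thom's lemma: otherwise, by descending induction, no derivative changes sign on $[\xi,\xi']$, and $F$ is monotone there.

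Start from the set of real roots of odd multiplicity. While it has at least two elements, choose $u_i=\pm F^{(j)}$ positive on at least one and at most half of them, and keep only those. After $r\le\log_2d$ steps, exactly one real root $\xi_0$ of odd multiplicity makes all the $u_i$ positive.

The terms $c_{i,p}u_i(\xi_0)^p$ add up to zero and are not all zero. The two largest in absolute value are therefore within a factor $d$ of each other. Taking their indices as $p_i,p_i'$, we get $1/d\le u_i(\xi_0)/\rho_i\le d$.

For each $i$, consider the at most $2d^2$ numbers
$$\kappa=\frac{|u_i(\xi)-\zeta\rho_i|}{|u_i(\xi)+\zeta\rho_i|}\in[0,\infty],\qquad F(\xi)=0,\quad\zeta^{k_i}=1.$$
One of the $4d^2$ open subintervals contains none of them. Let $\lambda_i$ be its midpoint. Each $\kappa$ then differs from $\lambda_i$ by a factor of at least $1+1/(8d^3)$, whose $N$-th power is at least $2^{10d}$.

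At $R=(\zeta_i\rho_i)_i$, each fraction in (2) is thus defined. It is within $2^{1-10d}$ of $1$ if $\kappa<\lambda_i$, and of $0$ otherwise. Hence $\Delta(a)\neq0$, and every value $\Pi(\zeta\rho)$ is within $8d^2\,2^{1-10d}<1/2$ of $\pm1$. Fourier inversion gives
$$|\gamma_b|=\Big|J^{-1}\sum_\zeta\zeta^{-b}\,\Pi(\zeta\rho)\Big|\le2.$$

Now take all $\zeta_i=1$. At $\xi_0$ we have $\kappa\le(d-1)/(d+1)<\lambda_i$ for every $i$, so its factor in (2) is negative. At any other real root of odd multiplicity, some $u_i$ is non-positive. Then $\kappa\ge1$ for this $i$, and the factor is positive. Real roots of even multiplicity and conjugate pairs contribute positively. Hence $\Pi(\rho)\le-1/2$. ∎

**Proposition 9.** *For $a\in\mathbb R^d$, the formula $\Theta_d(a)$ holds if and only if $F$ changes sign.*

*Proof.* Conditions (C1) and (C2) imply
$$\Big|\Pi(\rho)-\sum_{b\in G_0}\tilde\gamma_b\Big|\le\frac18+3J\big((1+\epsilon)^l-1\big)\le\frac18+\frac3{25}<\frac14.\tag{3}$$
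So each conjunction implies $\Pi(\rho)<0$. Now $\Pi(\rho)$ is the product of the values of a real rational function at the roots of $F$. It can be negative only if $F$ has a real root of odd multiplicity.

Conversely, take the test given by Lemma 8. We use a maximal dissociated set, as is common in additive combinatorics (see [9]). Among the $b$ with $|\gamma_b|\ge1/(8J)$, choose a maximal sequence $b_1,\dots,b_l$ whose $2^l$ subset sums are distinct. Then $l\le\log_2J$, and by maximality every such $b$ lies in $G_0$. This gives (C2).

Let $\theta_j$ be a multiple of $\epsilon/(16J)$ nearest to $\gamma_{b_j}$. The relative error is at most $\epsilon/4$, which gives (C1). Finally, (C3) follows from (3) and $\Pi(\rho)\le-1/2$. ∎

## 5 Complexity analysis

*Proof of Theorem 3.* There are $d^{O(\log d)}$ tests, and each has $J\le(2d)^{\log_2d}$. For a given test there are $J^{O(\log J)}=2^{O(\log^4d)}$ guesses, and each conjunction has $O(J)$ atoms.

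The atoms are built from characteristic polynomials, resultants and determinants of size $(dJ)^{O(1)}$, followed by the sums, products and powers in (C1)–(C3). Division-free determinant algorithms give them programs of length $(dJ)^{O(1)}$. Their degrees are also $(dJ)^{O(1)}=2^{O(\log^2d)}$. Together with Proposition 9, this proves the first assertion.

For the second, take $m=0$ and $f_0=\sum f_i^2$ in the deformation of Section 2. Let $\mathcal A'=\mathcal A[z]/(z^2-P_0)$, which is free of rank $2\delta$. Specialize $y,\omega,\varepsilon$ and $\eta\ne0$ to real numbers. The points of $\mathcal A'$ with $z=0$ have even multiplicity, and the others have the same multiplicity as in $\mathcal A$. So $\mathcal A'$ has a real point of odd multiplicity if and only if $H$ has a critical point of odd multiplicity in $O$.

For $0\le j\le n\binom{2\delta}2$, let $F_j$ be the characteristic polynomial of multiplication by $z+jx_1+\dots+j^nx_n$ on $\mathcal A'$. One of these linear forms separates the complex points, so a real point of odd multiplicity makes some $F_j$ change sign. Conversely, if $F_j$ changes sign, some set of points stable under conjugation has odd total multiplicity. This set contains a real point of odd multiplicity. By Lemma 3,
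$$y\in\mathcal P\iff\bigvee_j\Theta_{2\delta}(F_j)\ \text{ holds eventually.}$$
Clearing powers of $\eta$ and replacing each atom by its dominant coefficient therefore gives a generic description of $\mathcal P$.

We now count operations. The coefficients of $f_0$ in $x$ are obtained by interpolation, with a program of length $\mathcal L\,\delta^{O(1)}$. The multiplication matrices of $\mathcal A$ are obtained by reducing the $\delta^{O(1)}$ monomials of degree at most $2nD$, in order of increasing degree. Thus the coefficients of the $F_j$ have programs of length $\mathcal L\,\delta^{O(1)}$. They have degree $\delta^{O(1)}$ in $\omega$, $\varepsilon$, $1/\eta$ and the coefficients of $f_0$.

Each atom then has degree $2^{O(\log^2\delta)}$ in $(\omega,\varepsilon,\eta)$. Interpolation in these three variables gives programs for all its coefficients. We select the dominant one by evaluating them at a random point of $\mathbb Q^t$. This succeeds unless that point is a zero of the dominant coefficient of some non-zero atom. The stated bounds follow. ∎

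## 6 Lower bounds

We identify the open orthants of $\mathbb R^t$ with $\mathbb F_2^t$, the sign $+$ corresponding to $0$. Given finitely many non-zero polynomials, call $v\in\mathbb R^t$ *generic* if, in each of them, distinct monomials have distinct $v$-weights. The next lemma is the classical argument with fans [2].

**Lemma 10.** *Take a generic description of a set that agrees, outside a hypersurface, with the union of the orthants in $X\subset\mathbb F_2^t$. Let $v$ be generic for its atoms and for the exceptional polynomials. Replacing each atom by its term of largest weight turns each conjunction $B$ into an affine subspace $C_B(v)$ of $\mathbb F_2^t$, possibly empty. The union of these subspaces is $X$.*

*Proof.* Evaluate at the $2^t$ points $(\pm R^{v_1},\dots,\pm R^{v_t})$ with $R$ large. There each polynomial has the sign of its term of largest weight. This sign is an affine function of the orthant. ∎

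The same evaluation proves the claim in Example 1. The sign vector of the family is an affine function on $\mathbb F_2^k$, and the negative orthant is alone in its fibre. So this function is injective.

The factor $t$ in Theorem 1 has a topological cause. Let $S_0\subset\mathbb R^{2r}$ be the projection of
$$x_1^2=\alpha,\qquad A_i+B_ix_1>0\quad(1\le i\le r),$$
where $B_1=1$ and the other $2r$ letters $\alpha,A_i,B_i$ are the parameters.

**Lemma 11.** *Every generic description of $S_0$ has at least $r/2$ conjunctions.*

*Proof.* Suppose that $N<r/2$ conjunctions suffice, and put $l=\lfloor\log_2N\rfloor$. The substitution
$$\alpha=(p_1-q_1)^2,\qquad A_i=p_i+q_i,\qquad B_i=\frac{p_i-q_i}{p_1-q_1}$$
is dominant and invariant under the swap $\sigma:(p,q)\mapsto(q,p)$. It yields a generic description of $\{p>0\}\cup\{q>0\}$ by $N$ conjunctions of $\sigma$-invariant polynomials. We may take the exceptional polynomial invariant too. The corresponding set of orthants is $V_1\cup V_2$, with $V_1=0\times\mathbb F_2^r$ and $V_2=\mathbb F_2^r\times0$.

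Call a conjunction $B$ *heavy* at a generic $v$ if $|C_B(v)\cap V_1|\ge2^r/N$. An affine subspace of $V_1\cup V_2$ with two points in $V_1$ is contained in $V_1$. So the direction of a heavy $C_B(v)$ is a subspace of $V_1$ of dimension at least $r-l$. Let $\mathcal F_B$ be the closure of the set where $B$ is heavy. By Lemma 10, these $N$ closed sets cover $\mathbb R^{2r}$.

Let $\mathcal E$ be the finite set of differences between two exponents of the same atom, and put $\mathcal E_v=\{a\in\mathcal E\mid a\cdot v=0\}$. We claim that
$$v\in \mathcal F_B\ \text{ and }\ \sigma v\in \mathcal F_B\quad\Longrightarrow\quad\operatorname{rank}\mathcal E_v\ge r-l.\tag{4}$$
Indeed, by symmetry there are generic $v',v''$ arbitrarily close to $v$ such that $B$ is heavy at $v'$ and $\emptyset\ne C_B(v'')\subset V_2$. The leading exponents of an atom at $v'$ and $v''$ differ by an element of $\mathcal E_v$. A vector in the direction of $C_B(v')$ that is orthogonal to $\mathcal E_v$ modulo $2$ therefore lies in the direction of $C_B(v'')$. It belongs to $V_1\cap V_2=0$, which proves (4).

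Fix $u\in\mathbb R^r$ with coordinates linearly independent over $\mathbb Q$, and put $v(z)=(u+z,u-z)$. Then $\sigma v(z)=v(-z)$. An element $(a',a'')$ of $\mathcal E_{v(z)}$ gives the equation
$$(a'-a'')\cdot z=-(a'+a'')\cdot u.$$
By the choice of $u$, the map $(a',a'')\mapsto a'-a''$ is injective on the rational span of $\mathcal E_{v(z)}$. So the points $z$ with $\operatorname{rank}\mathcal E_{v(z)}\ge r-l$ lie in finitely many affine subspaces of dimension at most $l$.

Since $N+l+1\le r$, some linear subspace of dimension $N$ meets their linear spans only at $0$. By (4), its unit sphere is covered by $N$ closed sets, none of which contains two antipodal points. This contradicts the Lyusternik–Shnirel'man theorem [16, Theorem 2.1.1]. ∎

*Proof of Theorem 4.* (1) Choose $r$-dimensional subspaces $V'_1,\dots,V'_k$ of $\mathbb F_2^{2r}$ that meet pairwise in $0$, for instance distinct lines of $\mathbb F_{2^r}^2$. Each is defined by $r$ monomial inequalities in new parameters $z\in\mathbb R^{2r}$.

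Add to the system defining $S_0$ the equation $\prod_{j=1}^k(x_2-j)=0$. By interpolation in $x_2$, also add $r$ inequalities that specialize to those of $V'_j$ at $x_2=j$. The new system has $\delta=2k$ and $t=4r$. Its projection is $S_0\times\bigcup_jV'_j$.

Suppose that it has a generic description with $N<kr/2$ conjunctions. Write $y$ for the parameters of $S_0$, and apply Lemma 10 in the variables $z$, with a fixed weight and with $y$ outside a hypersurface. Each conjunction $B$ becomes an affine system over $\mathbb F_2$ whose linear part, with kernel $W_B$, does not depend on $y$. The solvability of this system is a conjunction $B^*$ of strict inequalities in $y$. Discard the $B$ for which it is never solvable.

Say that $B$ has *type* $j$ if $|W_B\cap V'_j|\ge2^r/N$. For $y\in S_0$, the solution sets cover $V'_j$, so one of the solvable systems has type $j$. For $y\notin S_0$, none is solvable. Hence the $B^*$ of type $j$ describe $S_0$ generically, and Lemma 11 shows that there are at least $r/2$ of them.

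If some $B$ had two types, then $4^r/N^2\le|W_B|\le k2^r$. This would give $2^r\le kN^2<k^3r^2$, contrary to the hypothesis. So $N\ge kr/2=t\delta/16$.

(2) For $\epsilon\in\{\pm1\}^j$, consider
$$Q_\epsilon(x,y)=\prod_{\pm}\big(x\pm\sqrt{\epsilon_1y_1}\pm\dots\pm\sqrt{\epsilon_jy_j}\big)\in\mathbb Z[x,y].$$
It has degree $2^j$. Outside a hypersurface, it has a real root exactly on the orthant $\epsilon$.

The set $X=\{(a,a^3)\mid a\in\mathbb F_{2^r}\}\subset\mathbb F_2^{2r}$ contains no affine plane. Indeed, for $a\neq b$, the values $a+b$ and $a^3+b^3$ determine $ab$. Take $n$ copies of the equation $\prod_{\epsilon\in X}Q_\epsilon=0$, of degree $8^r$, in disjoint sets of variables and parameters. The projection is generically $X^n$. This set has $2^{rn}$ points, and its affine subspaces have at most $2^n$ points. By Lemma 10, at least $2^{(r-1)n}$ conjunctions are needed.

(3) Specialize the description to $\prod_{i=1}^kQ_{++}(x,y_{2i-1},y_{2i})$, which has degree $4k$. Generically, this polynomial has no real root exactly on the orthants in $(\mathbb F_2^2\setminus\{0\})^k$. This set has $3^k$ points, and its affine subspaces have at most $2^k$ points. Lemma 10 concludes the proof. ∎

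## References

[1] F. Acquistapace, C. Andradas, F. Broglia. Separation of semialgebraic sets. *J. Amer. Math. Soc.* 12, 1999.

[2] C. Andradas, L. Bröcker, J. M. Ruiz. *Constructible Sets in Real Geometry*. Springer, 1996.

[3] C. Andradas, J. M. Gamboa. A note on projections of real algebraic varieties. *Pacific J. Math.* 115, 1984.

[4] G. Averkov, L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. arXiv:1002.0921.

[5] S. Basu. New results on quantifier elimination over real closed fields and applications to constraint databases. *J. ACM* 46, 1999.

[6] S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1996.

[7] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[8] L. Bröcker. On basic semialgebraic sets. *Exposition. Math.* 9, 1991.

[9] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

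[10] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Comput. Sci.* 33, 1975.

[11] D. Eisenbud, H. Levine. An algebraic formula for the degree of a $C^\infty$ map germ. *Ann. of Math.* 106, 1977.

[12] L. Gaillard, M. Safey El Din. Solving parameter-dependent semi-algebraic systems. *Proc. ISSAC*, 2024.

[13] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.

[14] H. P. Le, M. Safey El Din. Faster one block quantifier elimination for regular polynomial systems of equations. *Proc. ISSAC*, 2021.

[15] H. P. Le, M. Safey El Din. Solving parametric systems of polynomial equations over the reals through Hermite matrices. *J. Symbolic Comput.* 112, 2022.

[16] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[17] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.

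[18] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. *J. Symbolic Comput.* 13, 1992.

[19] C. Scheiderer. Stability index of real varieties. *Invent. Math.* 97, 1989.

[20] C. Scheiderer. Some remarks on orderings under finite field extensions. *Pacific J. Math.* 152, 1992.
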